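# Locally Adaptive Selection of Parzen Windows of Arbitrary Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the conditional PDF of an image whose $n$ pixels are independent and have square-integrable densities. Singh and Ahuja chose three global bandwidths to obtain an asymptotic error bound of order $n^{-4/7}$. We construct a data-driven estimator that competes, with leading constant $1+O(1/\log n)$, against an oracle that cuts the image into polygonal tiles and uses a different window, of any shape and sign, on each. The windows must have gain at most $\log n$ and be spread over at least $\log^4 n$ pixels. The oracle is charged for bias on a margin of $O(\log^5 n)$ window widths around each tile, and for the variance of $O(\log^5 n)$ additional window areas. Uncovered pixels and very high frequencies are charged separately.

For images that are twice smoothly differentiable apart from the outlines of finitely many convex objects, the error is $o(n^{-4/7})$. It is polynomially smaller when the second derivatives are Hölder continuous. The estimator uses signed windows and an exhaustive search.

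## 1. Introduction

Mean-shift segmentation [3] assigns each pixel to a mode of an estimated image PDF. When the image statistics change with location, the object to be estimated is the conditional density $f(I|x,y)$, and the accuracy of a Parzen estimate depends on its window. Singh and Ahuja [19] fix a non-negative kernel $K$ and select three global bandwidths. On the unit square, their main result (Equations (8) and (9) there) bounds the asymptotic integrated mean square error by

$$21\left[\frac{\sqrt{\|a\|\|b\|\|c\|}\ \int K^2}{12\,n}\right]^{4/7}, \tag{1}$$

where $2a,2b,2c$ are the second derivatives of $f$ in $I,x,y$. The bound does not apply across an edge, and the bandwidths depend on unknown derivatives. They report difficulties with ramps and leave better local adaptation as an open problem.

Other guarantees for window selection fall into four groups.

- (A) Cross-validation and its penalized variants are asymptotically optimal within parametric or finite families of kernels [8, 13, 20].
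- (B) For scalar i.i.d. data, leading constant one is attainable against all kernels with a monotone Fourier transform [5, 16]. Efromovich [7] gives sharp blockwise results for conditional densities. These smoothers do not adapt to location.
- (C) Lepski-type rules choose a bandwidth at each point for a given kernel, losing a constant and a logarithmic factor [1, 12].
- (D) Closest to our aim, Juditsky and Nemirovski [11] adapt locally to an unknown convolution filter, again losing such factors. Harchaoui et al. [9] prove exact oracle inequalities for approximately shift-invariant signals. Their remainder includes a logarithm times the Fourier $\ell^1$ norm of the filter, which for an ordinary smoothing kernel exceeds the variance.

We know of no earlier result that combines local adaptation, unrestricted window shape and leading constant one.

Two observations lead to such a result. (1) At each intensity frequency, a window acts as a spatial filter, and a small random sample of its taps approximates its frequency response. (2) A suitable polynomial in the sampled filter recovers both the bias and the variance of the original. Because the construction is polynomial, the comparison is local and can be made tile by tile.

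Our main contribution is Theorem 1, a finite-sample oracle inequality with no smoothness or stationarity assumption. It covers windows with bounded gain that are spread over enough pixels, and its cost includes the margin and variance surcharge described in the abstract. Theorem 2 deduces rates faster than (1) for piecewise smooth images with convex outlines. Proposition 1 shows that local adaptation is needed: on a step edge, every global window that reaches at most a quarter of the image has error at least of order $n^{-1/2}$.

Several tools are borrowed. Estimating a conditional density coefficient by coefficient appears in [7, 10]. The sampling is Maurey's method [14], used for convolutions in [4]. Polynomials of filters appear in [9, 11], and flat frequency responses in [15]. The penalization follows [2], and the treatment of edges follows wedgelets and platelets [6, 21].

Section 2 defines the model and the oracle. Section 3 analyzes global and local windows. Section 4 gives the algorithm and the main theorem, Section 5 applies it, and Section 6 discusses its limits.

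## 2. Model

Let $T=\{1,\dots,m\}^2$ and $n=m^2$. The intensities $I_t$, $t\in T$, are independent with densities $f_t\in L^2(\mathbb R)$. We set $f_t=0$ outside $T$. The error of an estimator is

$$\mathrm{IMSE}(\hat f)=\frac1n\sum_{t\in T}E\|\hat f_t-f_t\|^2 .$$

Here $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, while $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of sequences on $\mathbb Z^2$. We write

$$\tilde g(\xi)=\int g(y)e^{-i\xi y}dy,\qquad \varphi_w(\omega)=\sum_u w(u)e^{-i\omega\cdot u}.$$

Until Section 5, $C$ denotes an absolute constant that may change between occurrences, and $C_0,\dots,C_4$ are fixed absolute constants.

A *window* is a family $W=(W_u)_{u\in U}$ of real functions in $L^1\cap L^2$, with spatial support $U\subset\{-m,\dots,m\}^2$. Its Parzen estimate at pixel $t$ is

$$\sum_{u\in U,\ t-u\in T}W_u(y-I_{t-u}). \tag{2}$$

The mean of (2) is $(W*f)_t=\sum_uW_u*f_{t-u}$. Its integrated variance is at most

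$$V(W)=\sum_u\|W_u\|^2 .$$

For a rescaled kernel, $V(W)$ is asymptotic to the variance term $\int K^2/(nh_Ih_xh_y)$ of [19].

Fix $\delta\in[1/n,1/12]$; the default for large $n$ is $\delta=1/\log n$. Put

$$k=\lceil 80\,\delta^{-4}\log n\rceil,\qquad \kappa=C_0\,\delta^{-3}\log^2n .$$

We call $W$ *admissible* if

$$\sup_{\omega,\xi}\Big|\sum_u\widetilde W_u(\xi)e^{-i\omega\cdot u}\Big|\le\delta^{-1},\qquad \sum_u\|W_u\|_{L^1}^2\le\delta^4 . \tag{3}$$

The first condition bounds the gain and holds for every probability window. The second says that $W$ is spread over at least $\delta^{-4}$ pixels.

A *tile* is a nonempty intersection of $T$ with at most four open or closed half-planes. Half-planes cut out at most $n^2$ subsets of $T$, so there are at most $n^8$ tiles. Given $U$, the enlargement of a tile $A$ is

$$A^+=\{t\pm u_1\pm\dots\pm u_j:\ t\in A,\ u_i\in U,\ 0\le j\le3k\}.$$

The cost of using $W$ on $A$ is

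$$\mathcal C(A,W)=\sum_{t\in A^+}\|(W*f)_t-f_t\|^2+\big(|A|+\kappa|U|\big)V(W). \tag{4}$$

Suppose $U\subset[-\ell,\ell]^2$ with $\ell\ge1$, and $A$ is a square of side at least $k\ell/\delta$. Then $|A^+|$ and $|A|+\kappa|U|$ are both at most $(1+C\delta)|A|$. For the default $\delta$, a tile therefore needs to be only a power of $\log n$ wider than its window.

Pixels near an edge or the image border may be left without a window. To price them, let $\theta_t(\xi)=\tilde f_t(\xi)$. For a family $\mathcal Q$ of disjoint tiles, let $\Pi_{\mathcal Q}$ be the orthogonal projection onto sequences that are affine on each tile and zero elsewhere. For $S\subset T$ define

$$\mathcal E(S)=\frac1{2\pi}\int_{-n}^n\min_{\mathcal Q}\Big\{\|1_S\theta(\xi)-\Pi_{\mathcal Q}\theta(\xi)\|_2^2+\kappa|\mathcal Q|\Big\}\,d\xi, \tag{5}$$

where the tiles of $\mathcal Q$ lie in $S$. The empty family is allowed, so $\mathcal E(S)\le\sum_{t\in S}\|f_t\|^2$. Finally, put

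$$\tau=\frac1{2\pi n}\sum_t\int_{|\xi|>n}|\tilde f_t(\xi)|^2d\xi .$$

This is $O(1/n)$ if the densities have uniformly bounded variation.

## 3. Analysis

Let $X_t(\xi)=e^{-i\xi I_t}$ on $T$, and zero elsewhere, so that $EX=\theta$. At frequency $\xi$, the estimate (2) becomes the spatial convolution $w*X$, with $w(u)=\widetilde W_u(\xi)$. We work at one frequency at a time and then use Parseval's identity.

### 3.1. Global Windows

**Proposition 1.** *Let $4$ divide $m$. Let $f_t=g_0$ on the left half of $T$ and $f_t=g_1\ne g_0$ on the right half. For every window with $U\subset[-m/4,m/4]^2$, the estimate (2) has IMSE at least $c\,n^{-1/2}$, where $c>0$ depends only on $g_0$ and $g_1$.*

*Proof.* We count only the central $n/4$ pixels, whose windows lie inside $T$. Fix $\xi$ and put

$$d=\tilde g_1-\tilde g_0,\qquad \gamma=1-\max_i|\tilde g_i|^2,\qquad z=\sum_{u:\,u_1=0}w(u).$$

Each central pixel has variance at least $\gamma\|w\|_2^2\ge\gamma|z|^2/m$. There are $m/2$ central pairs of neighbors separated by the edge, and the biases within each pair differ by $d(z-1)$. The total error at $\xi$ is thus at least

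$$\frac m4\big(|d|^2|1-z|^2+\gamma|z|^2\big)\ge\frac m8\min(|d|^2,\gamma).$$

Since $\gamma>0$ for $\xi\neq0$ and $d\not\equiv0$, integrating and dividing by $2\pi n$ proves the claim. ∎

### 3.2. Local Windows

A filter on $U$ has $|U|$ free taps, too many to fit on a tile only slightly larger than $U$. We replace all filters by a much smaller dictionary.

For integers $0\le j\le\log_2m$, let $N_j=\lceil C_14^j\log n\rceil$. Let $\mathcal S_j$ consist of all functions equal to $2^j\delta$ times an average of $N_j$ terms, with repetition allowed, from

$$\{0,\ \pm\cos(\omega\cdot u),\ \pm\sin(\omega\cdot u):\ u\in\{-m,\dots,m\}^2\}.$$

Put $\Lambda=2/\delta$ and $\epsilon=n^{-10}$. Let $p(s)$ be $(s-3\delta)/(1-6\delta)$ clipped to $[0,1]$, and let $P$ be its Bernstein polynomial of degree $k$ on $[-\Lambda,\Lambda]$. That is, $P(s)=E\,p(\bar Z)$, where $\bar Z$ averages $k$ independent $\pm\Lambda$ variables of mean $s$. Hoeffding's inequality and the monotonicity of $p$ give

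$$0\le P(s)\le1,\qquad p(s-\delta)-\epsilon\le P(s)\le p(s+\delta)+\epsilon\qquad(|s|\le\Lambda). \tag{6}$$

For each $\psi\in\mathcal S_j$ with $\sup|\psi|\le\Lambda$, take the filter with response $P(\psi)$ and set its central tap to zero. These filters form the dictionary $\mathcal D_j$. The central tap is the mean of $P(\psi)$, so every $v\in\mathcal D_j$ has $|\varphi_v|\le1$. Also,

$$\log|\mathcal D_j|\le C4^j\log^2n. \tag{7}$$

**Lemma 1.** *Let $w$ be supported in $U$, with $|\varphi_w|\le1/\delta$ and $\|w\|_2\le\delta^2$. There is a filter $v$, either zero or in some $\mathcal D_j$ with $4^j\le8\|w\|_1^2/\delta^2$, such that*

$$\|1_A(v*\theta-\theta)\|_2^2+|A|\|v\|_2^2\le(1+C\delta)\Big\{\|1_{A^+}(w*\theta-\theta)\|_2^2+|A|\|w\|_2^2\Big\} \tag{8}$$

*for every tile $A$ and every $\theta$ supported in $T$ with $|\theta_t|\le1$.*

*Proof.* Write $\beta=\theta-w*\theta$. It suffices to find $v$ with $\|v\|_2\le(1+C\delta)\|w\|_2$ and

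$$\|1_A(v*\theta-\theta)\|_2\le(1+C\delta)\|1_{A^+}\beta\|_2+C\delta|A|^{1/2}\|w\|_2 . \tag{9}$$

Indeed, (8) follows from these by $(a+b)^2\le(1+\delta)a^2+(1+1/\delta)b^2$. We use $\|w\|_1\le(2m+1)\|w\|_2$ throughout.

*Small filters.* If $\|w\|_1\le\delta$, take $v=0$. The identity $\theta=\sum_{i<k}w^{*i}*\beta+w^{*k}*\theta$ gives

$$\|1_A\theta\|_2\le(1-\delta)^{-1}\|1_{A^+}\beta\|_2+|A|^{1/2}\|w\|_1^k .$$

Since $\|w\|_1^k\le\delta^{k-1}(2m+1)\|w\|_2\le\delta\|w\|_2$, (9) holds. From now on $\|w\|_1>\delta$, which implies

$$\epsilon\sqrt n\le\delta\|w\|_2 . \tag{10}$$

*Sampling.* Let $j$ be the least integer with $2^j\delta\ge\sqrt2\|w\|_1$. Then $4^j\le8\|w\|_1^2/\delta^2$ and $1\le2^j\le m$. Put $\varphi=\varphi_w$ and $\rho=\operatorname{Re}\varphi$.

The function $\rho/(2^j\delta)$ is a convex combination of $0$, $\pm\cos(\omega\cdot u)$ and $\pm\sin(\omega\cdot u)$, $u\in U$. Sampling $N_j$ terms independently from this combination gives a random $\psi\in\mathcal S_j$ with mean $\rho$. By Hoeffding's inequality, at each $\omega$,

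$$\Pr\big(|\psi(\omega)-\rho(\omega)|>\delta/2\big)\le2n^{-C_1/8}.$$

The difference $\psi-\rho$ is $3n\delta$-Lipschitz, and the frequency torus has a $1/(6n)$-net with at most $Cn^2$ points. For $C_1$ large, some outcome therefore satisfies $\sup|\psi-\rho|\le\delta$. Fix it, and note that $|\psi|\le\Lambda$. By (6) and $(1-6\delta)^{-1}\le1+12\delta\le2$,

$$P(\psi)\le(1+12\delta)(\rho-\delta)_++\epsilon,\qquad 1-P(\psi)\le(1+12\delta)(1-\rho-\delta)_++\epsilon. \tag{11}$$

*Variance and central tap.* Let $v_1$ have response $P(\psi)$, and let $v\in\mathcal D_j$ be $v_1$ with its central tap removed. By (10), (11) and Parseval,

$$\|v\|_2\le\|v_1\|_2\le(1+13\delta)\|w\|_2 .$$

Since $(\rho-\delta)_+\le\rho^2/(4\delta)$ and $\|w\|_2\le\delta^2$,

$$0\le v_1(0)\le\frac{\|w\|_2^2}{2\delta}+\epsilon\le2\delta\|w\|_2 . \tag{12}$$

*Bias.* We divide $1-P(\psi)$ by $1-\varphi$ approximately, using polynomials only. Put

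$$q=1-\frac{|1-\varphi|^2}{\Lambda^2}\in[0,1],\qquad G=\frac{1-\bar\varphi}{\Lambda^2}\sum_{i<k}q^i .$$

Then $(1-\varphi)G=1-q^k$ and $|G|\le k$. Let $g$ and $r$ be the filters with responses $(1-P(\psi))G$ and $(1-P(\psi))q^k$. We have the exact identity

$$\theta-v_1*\theta=g*\beta+r*\theta. \tag{13}$$

By (11),

$$|\varphi_g|\le(1+12\delta)|(1-\varphi)G|+\epsilon k\le1+13\delta .$$

Moreover, $\varphi_g$ is a polynomial of degree at most $3k$ in $\psi,\varphi,\bar\varphi$, all of whose frequencies lie in $\pm U$. So $g*\beta$ on $A$ depends only on $\beta$ on $A^+$, and

$$\|1_A(g*\beta)\|_2\le(1+13\delta)\|1_{A^+}\beta\|_2 .$$

Where $|1-\varphi|\le\delta$, (11) gives $1-P(\psi)\le\epsilon$. Elsewhere, $q^k\le e^{-k\delta^4/4}\le\epsilon$. Thus $|\varphi_r|\le\epsilon$, and (10) gives $\|r*\theta\|_2\le\delta\|w\|_2$.

Finally, replacing $v_1$ by $v$ changes the bias on $A$ by at most $v_1(0)|A|^{1/2}$. With (12) and (13), this proves (9). ∎

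## 4. Selection of Tiles and Windows

### 4.1. Algorithm

1. *Pieces.* A piece consists of a tile $A$, a $T\times T$ matrix $H$ whose rows outside $A$ vanish, and a weight $x$. There are two kinds.
   - A filter piece has $H_{ts}=1_A(t)v(t-s)$ with $v\in\mathcal D_j$, and $x=C_24^j\log^2n$.
   - An affine piece has $H=\Pi_{\{A\}}$ and $x=C_2\log^2n$.

   By (7), we can fix $C_2\ge1$ so that $\sum_{\text{pieces}}e^{-x}\le n^{-6}$.

2. *Models.* A model $\mathcal M$ is a possibly empty set of pieces with disjoint tiles. Let $H_{\mathcal M}$ and $x(\mathcal M)$ be the sums of their matrices and of their weights.

3. *Selection.* For each $|\xi|\le n$, choose $\widehat{\mathcal M}$ to minimize
$$\Gamma(\mathcal M)+\delta\|H_{\mathcal M}\|_F^2+C_3\,x(\mathcal M)/\delta,$$
where $\|\cdot\|_F$ is the Frobenius norm and
$$\Gamma(\mathcal M)=\|H_{\mathcal M}X\|_2^2-2\operatorname{Re}\langle H_{\mathcal M}X,X\rangle .$$
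Break ties in a fixed order, and put $\hat\theta(\xi)=H_{\widehat{\mathcal M}}X(\xi)$.

4. *PDF estimate.* Set
$$\hat f_t(y)=\operatorname{Re}\frac1{2\pi}\int_{-n}^n\hat\theta_t(\xi)e^{i\xi y}d\xi .$$

The result is a Parzen estimate whose signed window depends on the location and the data. Its only input besides the image is $\delta$.

### 4.2. Error Bound

**Theorem 1.** *Let the pixels be independent with densities in $L^2(\mathbb R)$, and let $1/n\le\delta\le1/12$. Take any family $\mathcal P$ of disjoint tiles and any admissible windows $W^A$, $A\in\mathcal P$. Let $S$ be the set of uncovered pixels. Then*

$$\mathrm{IMSE}(\hat f)\le\frac{1+C\delta}{n}\Big[\sum_{A\in\mathcal P}\mathcal C(A,W^A)+\mathcal E(S)\Big]+\tau+Cn^{-4}. \tag{14}$$

The tiles and windows in (14) may be chosen with full knowledge of $f$. We first bound the error at one frequency.

**Lemma 2.** *For every $|\xi|\le n$ and every model $\mathcal M$,*

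$$E\|\hat\theta-\theta\|_2^2\le(1+C\delta)\big(\|H_{\mathcal M}\theta-\theta\|_2^2+\|H_{\mathcal M}\|_F^2\big)+C\,x(\mathcal M)/\delta+Cn^{-4}.$$

*Proof.* The errors $e_t=X_t-\theta_t$ are independent and centered, with $|e_t|\le2$ and $E|e_t|^2\le1$. Every piece has $\|H\|_{\rm op}\le1$ and $\sum_t|H_{tt}|\le3$.

We use the moment form of the Hanson–Wright inequality [17]. If $z$ has independent centered real coordinates bounded by 2, and $B$ is a real matrix with zero diagonal, then

$$(E|z^TBz|^x)^{1/x}\le C(\|B\|_F\sqrt x+\|B\|_{\rm op}\,x),\qquad x\ge1 .$$

To apply it to complex errors, let $R$ be a uniformly random subset of $T$. The off-diagonal part of $\langle He,e\rangle$ equals

$$4E_R\sum_{t\in R,\ s\notin R}H_{ts}e_s\bar e_t .$$

For fixed $R$, separating real and imaginary parts gives eight real forms. Each is in independent coordinates, with matrix norms no larger than those of $H$. The diagonal part is at most 12. Minkowski's and Markov's inequalities now give, with probability at least $1-e^{-x}$,

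$$|\langle He,e\rangle|\le C(\|H\|_F\sqrt x+x). \tag{15}$$

For a piece, put $\beta=H\theta-1_A\theta$. By Hoeffding's inequality, with probability at least $1-Ce^{-x}$,

$$|\langle\beta,e\rangle|+|\langle\beta,He\rangle|\le C\|\beta\|_2\sqrt x. \tag{16}$$

For a model with uncovered set $S_{\mathcal M}$, the same inequality gives, with probability at least $1-Cn^{-6}e^{-x(\mathcal M)}$,

$$|\langle1_{S_{\mathcal M}}\theta,e\rangle|\le C\|1_{S_{\mathcal M}}\theta\|_2\sqrt{x(\mathcal M)+\log n}. \tag{17}$$

Since $\sum_{\mathcal M}e^{-x(\mathcal M)}\le\exp(n^{-6})$, (15)–(17) hold for all pieces and models on an event $\Omega$ of probability at least $1-Cn^{-6}$.

On $\Omega$, (16) implies $\|\beta\|_2^2\le2\|\beta+He\|_2^2+Cx$. Hence every piece satisfies

$$2|\langle\beta,e\rangle|+2|\langle He,e\rangle|\le\delta\|\beta+He\|_2^2+\delta\|H\|_F^2+Cx/\delta. \tag{18}$$

Let $L(\mathcal M)=\|H_{\mathcal M}X-\theta\|_2^2$ and $Z=\|\theta\|_2^2+2\operatorname{Re}\langle\theta,e\rangle$. With sums over the pieces of $\mathcal M$,

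$$L(\mathcal M)=\|1_{S_{\mathcal M}}\theta\|_2^2+\sum\|\beta+He\|_2^2,$$

$$\Gamma(\mathcal M)+Z-L(\mathcal M)=2\operatorname{Re}\Big[\langle1_{S_{\mathcal M}}\theta,e\rangle-\sum\big(\langle\beta,e\rangle+\langle He,e\rangle\big)\Big].$$

By (17) and (18), on $\Omega$ every model satisfies

$$|\Gamma(\mathcal M)+Z-L(\mathcal M)|\le\delta L(\mathcal M)+\delta\|H_{\mathcal M}\|_F^2+C_4\big(x(\mathcal M)+\log n\big)/\delta .$$

Set $C_3=3C_4$. Applying this bound to $\widehat{\mathcal M}$ and $\mathcal M$, and using the minimality of $\widehat{\mathcal M}$, we get

$$(1-\delta)L(\widehat{\mathcal M})\le(1+\delta)L(\mathcal M)+2\delta\|H_{\mathcal M}\|_F^2+\frac{C_4}\delta\big(4x(\mathcal M)-2x(\widehat{\mathcal M})+2\log n\big).$$

If either model is nonempty, then $\log n\le x(\mathcal M)+x(\widehat{\mathcal M})$, and the last term is at most $6C_4x(\mathcal M)/\delta$. If both are empty, their losses are equal.

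Outside $\Omega$, we have $L(\widehat{\mathcal M})\le4n^2$, because there are at most $n$ pieces and each has $\|HX\|_2^2\le n$. Taking expectations and using

$$EL(\mathcal M)\le\|H_{\mathcal M}\theta-\theta\|_2^2+\|H_{\mathcal M}\|_F^2$$

finishes the proof. ∎

*Proof of Theorem 1.* Fix $|\xi|\le n$. For $A\in\mathcal P$, let $U_A$ be the spatial support of $W^A$ and put $w_A(u)=\widetilde W^A_u(\xi)$. By (3), Lemma 1 applies to $w_A$.

Build a model from the nonzero filters supplied by that lemma, placed on their tiles, together with the affine pieces of a minimizing family $\mathcal Q$ in (5). A filter piece has $\|H\|_F^2\le|A|\|v\|_2^2$ and

$$x/\delta\le C\delta^{-3}\log^2n\,\|w_A\|_1^2\le C\delta^{-3}\log^2n\,|U_A|\,\|w_A\|_2^2 .$$

An affine piece has $\|H\|_F^2\le3$ and $x/\delta=C_2\delta^{-1}\log^2n$. For $C_0$ large enough, Lemmas 1 and 2 therefore bound $E\|\hat\theta-\theta\|_2^2$ by $Cn^{-4}$ plus $1+C\delta$ times

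$$\sum_{A\in\mathcal P}\Big[\|1_{A^+}(w_A*\theta-\theta)\|_2^2+(|A|+\kappa|U_A|)\|w_A\|_2^2\Big]+\|1_S\theta-\Pi_{\mathcal Q}\theta\|_2^2+\kappa|\mathcal Q| .$$

Integrate over $|\xi|\le n$ and divide by $2\pi n$. By Parseval, the bracketed terms contribute at most $n^{-1}\sum_A\mathcal C(A,W^A)$, and the last two contribute $\mathcal E(S)/n$. The remaining frequencies contribute $\tau$. Taking the real part in Step 4 cannot increase the error. ∎

## 5. Results

We now evaluate (14) on the image structures discussed in [19].

### 5.1. Ramps and Peaked Noise

Suppose $f_t(y)=g(y-\mu_0-\mu\cdot t)$ on a region containing $A^+$ and $A^+-U$. Let $K$ be a square-integrable probability kernel with rescaling $K_h$, and let $|U|\ge\delta^{-4}$. The sheared window $W_u(y)=K_h(y-\mu\cdot u)/|U|$ is admissible, and

$$\mathcal C(A,W)=|A^+|\,\|K_h*g-g\|^2+\big(|A|+\kappa|U|\big)\frac{\|K\|^2}{h|U|}.$$

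The slope does not appear, so the bound for a ramp equals that for a flat region. Only $g\in L^2$ is needed. This includes generalized Gaussian noise of every shape parameter, whereas $\|a\|$ in (1) is infinite when that parameter is at most $3/2$.

### 5.2. Images with Edges

Let $D_1,\dots,D_J\subset\mathbb R^2$ be convex sets, which may overlap. Let $\sigma(\mathbf x)\in\{0,1\}^J$ record which of them contain $\mathbf x$. We call an image *piecewise smooth* if

$$f_t(y)=F_{\sigma(t/m)}(y,t/m),$$

where, for every pattern $\sigma$, the map $(s,\mathbf x)\mapsto F_\sigma(\cdot+s,\mathbf x)$ from $\mathbb R^3$ to $L^2(\mathbb R)$ has bounded derivatives of orders $0,1,2$. We also require the second derivatives to have a modulus of continuity $\eta$, with $\eta(0+)=0$.

This includes the regression model $F_\sigma(y,\mathbf x)=g(y-r_\sigma(\mathbf x))$ when $g''\in L^2$ and the first two derivatives of $r_\sigma$ are bounded and uniformly continuous. It also allows the noise law to change with location. Constants below may depend on $J$ and the derivative bounds.

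**Theorem 2.** *Take $\delta=1/\log n$. For a piecewise smooth image, all large $n$ and all $h\in[n^{-1/7},n^{-1/9}]$,*

$$\mathrm{IMSE}(\hat f)\le C\Big[h^4\eta(Ch)^2+\frac1{nh^3}+\frac{\log^5n}{n^{2/3}}\Big]. \tag{19}$$

*In particular, $\mathrm{IMSE}(\hat f)=o(n^{-4/7})$. If $\eta(h)=O(h^\alpha)$, the error is $O(n^{-(4+2\alpha)/(7+2\alpha)})$ for $0<\alpha<1$, and $O(n^{-2/3}\log^5n)$ for $\alpha=1$.*

*Proof.* Here $k$ and $\kappa$ are $O(\log^5n)$, and $\tau=O(n^{-4})$.

*Interior.* Partition $T$ into rectangular blocks with sides between $\ell_0$ and $2\ell_0$, where $\ell_0=\lceil mn^{-1/10}\rceil$. Let $\mathcal P$ consist of the blocks whose $\ell_0$-neighborhood lies in $[1,m]^2$ and meets no boundary of a set $mD_j$. By convexity, only $O(n^{1/10})$ blocks are excluded, so $|S|\le Cn^{9/10}$.

Let $\ell=\lceil mh\rceil$, and let $W_1$ be the uniform probability window on $\{-\ell,\dots,\ell\}^2\times[-h,h]$. On each block of $\mathcal P$ use $W=2W_1-W_1*W_1$. This window has unit mass, vanishing first and second moments, and total absolute mass at most 3. It also satisfies

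$$\sum_u\|W_u\|_{L^1}^2\le C/\ell^2,\qquad V(W)\le C/(nh^3),$$

so it is admissible for large $n$.

Since $k\ell=o(\ell_0)$, all pixels used on $A^+$ have the same pattern, and $|A^+|+\kappa|U|\le C|A|$. Taylor's formula bounds the norm of the bias at each pixel of $A^+$ by $Ch^2\eta(Ch)$. This gives the first two terms of (19). It remains to prove $\mathcal E(S)\le C\kappa n^{1/3}$.

*Polygonal outlines.* For $N\ge3$, each $mD_j$ contains a convex polygon, possibly degenerate or empty, that has at most $N$ vertices and misses at most $Cn/N^2$ of its pixels. The argument is classical. Start from the convex hull of those pixels, and suppose the current polygon has $N'>N$ vertices. Its perimeter is at most $4m$ and its exterior angles sum to $2\pi$. By the arithmetic–geometric mean inequality, some three consecutive vertices span an area at most $16\pi n/N'^3$. By Pick's theorem, a lattice triangle of area $\Delta$ contains at most $2\Delta+2\le6\Delta$ lattice points. Delete the middle vertex and repeat. Summing the losses over $N'>N$ gives the claim.

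*Tiles near edges.* Split $S$ into $O(n^{2/7-1/10})$ rectangles with sides of order $mn^{-1/7}$. In each rectangle, draw vertical lines through the polygon vertices and the crossings of polygon sides with one another or with the rectangle's boundary. Two of the polygons have $O(N)$ crossings, and each polygon has $O(1)$ crossings with a rectangle.

The polygon sides cut each resulting strip or line into $O(J)$ trapezoids, segments and points. We obtain a partition $\mathcal Q_N$ of $S$ with

$$|\mathcal Q_N|\le C(N+n^{2/7-1/10}),$$

such that membership in every polygon is constant on each tile.

*Summing over frequencies.* We have $\int(1+\xi^4)|\tilde F_\sigma(\xi,\mathbf x)|^2d\xi\le C$. For $|\xi|>n^{1/7}$, use the empty family in (5). This costs at most $C|S|n^{-4/7}\le Cn^{23/70}$.

Divide the other frequencies into the band $|\xi|\le\Xi=1$ and the dyadic bands $\Xi/2<|\xi|\le\Xi$, $\Xi=2,4,\dots$. On a band use $\mathcal Q_N$ with $N=2+\lceil(n/\Xi^5)^{1/3}\rceil$. On each tile, the projection is at least as accurate as the first-order spatial Taylor polynomial of $\tilde F_\sigma$ at the center of the enclosing rectangle, where $\sigma$ is the polygonal pattern of the tile. There are three contributions.

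- The Taylor remainders, summed over all patterns and integrated over all bands, contribute at most $C|S|n^{-4/7}\le Cn^{23/70}$.
- At most $Cn/N^2$ pixels have the wrong pattern. On a band, they contribute at most $Cn\,N^{-2}\Xi^{-4}\le Cn^{1/3}\Xi^{-2/3}$.
- The penalty on a band is at most $C\kappa\,\Xi\,|\mathcal Q_N|\le C\kappa\big(n^{1/3}\Xi^{-2/3}+\Xi\,n^{2/7-1/10}\big)$.

Summing over dyadic $\Xi\le2n^{1/7}$ gives $\mathcal E(S)\le C\kappa(n^{1/3}+n^{23/70})\le C\kappa n^{1/3}$. This proves (19).

Taking $h=\lambda n^{-1/7}$ with fixed $\lambda\ge1$ gives $\limsup n^{4/7}\,\mathrm{IMSE}(\hat f)\le C\lambda^{-3}$, and $\lambda$ is arbitrary. The Hölder rates follow from $h=n^{-1/(7+2\alpha)}$. ∎

For a step edge between two Gaussian densities, the error is thus $O(n^{-2/3}\log^5n)$. Every global window in Proposition 1 has error at least $cn^{-1/2}$ on the same image.

## 6. Discussion and Conclusions

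The bound (1) concerns one kernel, three bandwidths and a smooth image. Theorem 1 replaces it with a finite-sample comparison, with leading constant $1+O(\delta)$, against all tilings and all admissible windows under the cost (4). This gives an answer, for integrated square error, to the local adaptation question raised in [19].

The exponents in Theorem 2 are the familiar ones for higher-order kernels in three variables. Estimators that assume stationary noise can converge faster under that assumption (see [18]). Our advance is Theorem 1, from which these rates follow in the presence of edges, without knowledge of the outlines or the smoothness.

Three limitations remain. (1) The selection is an exhaustive search, and we give neither a fast implementation nor experiments. (2) The estimate can be negative. Projecting each $\hat f_t$ onto the closed convex set $\{g\in L^2:g\ge0,\ \int g\le1\}$ removes this without increasing the error, but we prove nothing about modes or the mean-shift iteration. (3) Bias is charged on $A^+$ rather than on $A$, and we do not know how far this margin can be reduced.
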